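# Bulk universality of sample canonical correlations under alternatives of arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample canonical correlations between $X=\Lambda Y+\Gamma W$ and $Y$, where $W$ and $Y$ are independent real matrices with i.i.d. centred entries and finite fourth moments. The dimension ratios satisfy $0<c_1<c_2$ and $c_1+c_2<1$. The matrix $\Lambda$ has arbitrary rank, norm bounded away from one, and a limiting singular value distribution. The limiting spectral distribution of this model is known to be universal. We prove universality on the scale of individual eigenvalues: at every point where that distribution has a positive derivative, the rescaled squared correlations converge to the bulk point process of the Gaussian orthogonal ensemble.

This follows from a theorem on $P+D$, where $P$ projects onto the row space of $A+W$, and $A$ and $D$ are bounded matrices independent of $W$. If the spectral distributions of $D$ and $P+D$ converge, the same local limit holds at all points of positive limiting density outside an explicit finite set. The theorem also applies to block correlation matrices with several dependent blocks, provided that one block carries such an additive noise.

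**MSC subject classifications.** Primary 60B20; secondary 62H20.

**Keywords.** Canonical correlation analysis, block correlation matrix, bulk universality, local law.

## 1. Model and Relationship

Canonical correlation analysis [17] describes the linear association between two random vectors of dimensions $p$ and $q$. It is unaffected by invertible linear maps of either vector. For centred vectors we may therefore take both covariance matrices to be identities and denote the cross-covariance matrix by $\Lambda$. Following Zhang [27], we model $n$ observations by

$$X=\Lambda Y+\Gamma W,\qquad \Gamma\Gamma'=I_p-\Lambda\Lambda', \tag{1.1}$$

where $W_{p\times n}$ and $Y_{q\times n}$ are independent and have i.i.d. entries. The sample canonical correlation (SCC) matrix is

$$\mathcal S_{xy}=(XX')^{-1/2}XY'(YY')^{-1}YX'(XX')^{-1/2},$$

and its eigenvalues are denoted by $l_1^2\ge\dots\ge l_p^2$.

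Earlier work on this matrix, surveyed in [12], mainly concerns the global spectrum and the extreme eigenvalues. For $\Lambda=0$, the limiting spectral distribution (LSD) was found by Wachter [24] and shown to be universal by Yang and Pan [26]. The Tracy–Widom limit is due to Johnstone [18] for Gaussian data, and Yang [25] proved it, with a local law, for general entries. Alternatives of finite rank are treated in [8, 21]. For arbitrary rank, Bai et al. [5] obtained the LSD for Gaussian data, and Zhang [27] extended it to entries with four moments.

We ask whether this universality persists on the scale $1/n$ of neighbouring eigenvalues. For Wigner and sample covariance matrices, the local statistics in the bulk are those of the Gaussian orthogonal ensemble (GOE); see [1, 10, 15, 20, 22]. Less is known for matrices built from projections. Erdős and Farrell [14] proved a local law for central MANOVA matrices with general entries. Che and Landon [13] proved bulk universality for sums of Haar-rotated matrices, which in our setting corresponds to independent Gaussian blocks. We know of no published bulk universality theorem for canonical correlations of general non-Gaussian data, or of real Gaussian data when $\Lambda$ has rank proportional to $n$.

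We start from the relationship used in [27]. Let $P_x$ and $P_y$ be the orthogonal projections onto the row spaces of $X$ and $Y$. The eigenvalues of $P_x+P_y$ that exceed one are the numbers $1+l_j$ with $l_j>0$. More generally, for data matrices $X_1,\dots,X_k$, the block correlation matrix of [9],

$$\mathbf B=\big((X_aX_a')^{-1/2}X_aX_b'(X_bX_b')^{-1/2}\big)_{a,b\le k},$$

has the same nonzero eigenvalues as $P_{x_1}+\dots+P_{x_k}$. In (1.1), $X$ has the same row space as $\Gamma^{-1}\Lambda Y+W$. Conditioning on the other blocks thus leads to

$$H=P_x+D,\qquad X=A+W, \tag{1.2}$$

with general matrices $A$ and $D$.

The proof follows the three-step strategy of [15]: a local law, a comparison with a model containing a small Gaussian component, and universality for that model. The difficulty is that adding Gaussian noise to $X$ does not add a GOE matrix to $H$. Two observations overcome this.

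First, after compression to a spectral window of $H$, the derivative of $X\mapsto P_x$ has a bounded right inverse. This lets us split from the noise a GOE matrix supported on a window. Second, the regularity required by the theorem of Landon, Sosoe and Yau [20] can be checked *after* the GOE matrix has been added. A weak local law for traces is then enough, and four moments suffice to prove it.

We borrow the interpolation of Knowles and Yin [19], moment matching from Tao and Vu [22], and short-time comparison from Bourgade and Yau [11]. Splitting a GOE component from a nondegenerate Gaussian matrix is used in [3]. Lemma 4 is modelled on the stability argument in [7], and Lemma 5 on the treatment of heavy tails in [2].

Section 2 states the results. Sections 3–5 carry out the three steps, and Section 6 contains the lemmas used there.

## 2. Main Result

Let $\mathrm{Sine}_1$ be the bulk limit of the GOE eigenvalues, scaled to unit intensity. Its spacing distribution is the Gaudin–Mehta law $\mu_{\rm GM}$, so the gap covering the origin has law $s\,\mu_{\rm GM}(ds)$. The symbol $\Rightarrow$ denotes convergence in distribution of point processes in the vague topology.

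**Assumption 1 (Assumption on the noise).** We have $p/n\to c_1\in(0,1)$. The entries of $\sqrt n\,W$ are i.i.d. with a fixed real law of mean zero, variance one and finite fourth moment.

**Assumption 2 (Assumption on $A$ and $D$).** The real $p\times n$ matrix $A$ and the real symmetric $n\times n$ matrix $D$ are jointly independent of $W$. For some constant $C_0$, $\mathbb P(\|A\|+\|D\|\le C_0)\to1$. The empirical spectral distributions of $H$ and $D$ converge weakly in probability to nonrandom limits $F$ and $F_D$.

Call $E\in\mathbb R$ *regular* if

$$F_D(\{E\})<c_1,\qquad F_D(\{E-1\})<1-c_1 .$$

All but finitely many points are regular. Write $\operatorname{tr}=n^{-1}\operatorname{Tr}$ and $m_H(z)=\operatorname{tr}(H-z)^{-1}$, and let $m_F$ be the Stieltjes transform of $F$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $E$ is regular.*

*(a) $F$ has a bounded density on a neighbourhood of $E$.*

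*Suppose also that $\rho=F'(E)$ exists and is positive.*

*(b) The limit $m_F(E+\mathrm i0)$ exists. For every $\epsilon>0$ and every $\delta_n\to0$, we have $m_H(z)\to m_F(E+\mathrm i0)$ in probability, uniformly on $\{|z-E|\le\delta_n,\ \Im z\ge n^{-1+\epsilon}\}$.*

*(c) The eigenvalues $\lambda_j$ of $H$ satisfy*

$$\sum_j\delta_{n\rho(\lambda_j-E)}\Rightarrow \mathrm{Sine}_1 .$$

**Remark 1.** Regularity cannot simply be dropped. Take $A=0$ and $D=P_y$, with Gaussian data, $q=p$ and $c_1<1/2$. Wachter's law gives $0<F'(1)<\infty$, while $F_D(\{1\})=c_1$. The spectrum near $1$ is exactly symmetric about $1$, so (c) fails there.

**Remark 2 (Block correlation matrices).** Fix $k\ge2$ and consider blocks of full row rank. Let $X_1=\Gamma(A+W)$, with $\Gamma$ invertible and $W$ independent of $(A,X_2,\dots,X_k)$. Put $D=\sum_{a\ge2}P_{x_a}$. Under Assumptions 1 and 2, part (c) holds for the eigenvalues of $\mathbf B$ at every regular $E>0$ with $F'(E)>0$. The other blocks may have any joint law, and $A$ may depend on them nonlinearly.

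If the $n$ observations are independent, replacing one of them changes $H$ and $D$ by rank at most $2k$. By McDiarmid's inequality, the two limits in Assumption 2 then always exist along subsequences.

**Assumption 3 (Assumption on $Y$ and $\Lambda$).** In (1.1), $q/n\to c_2$ with $c_1<c_2$ and $c_1+c_2<1$. The entries of $\sqrt n\,Y$ are i.i.d. with a fixed real law of mean zero, variance one and finite fourth moment. Moreover, $\sup_n\|\Lambda\|<1$, and the empirical distribution of the singular values of $\Lambda$ converges.

Assumptions 1 and 3 are those of [27], with $c_1>0$. By Theorem 2 of that paper, $\mathcal S_{xy}$ has a nonrandom LSD $F_S$. We use only its existence.

**Theorem 2.** *Under Assumptions 1 and 3, $F_S$ is absolutely continuous and supported in a compact subset of $(0,1)$. At every $x$ where $f(x)=F_S'(x)$ exists and is positive,*

$$\sum_{j=1}^p\delta_{pf(x)(l_j^2-x)}\Rightarrow\mathrm{Sine}_1. \tag{2.1}$$

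*Furthermore, let $s_j=p\,[F_S(l_j^2)-F_S(l_{j+1}^2)]$. For every bounded continuous $\varphi$ on $[0,\infty)$,*

$$\mathbb E\,\frac1p\sum_{j<p}\varphi(s_j)\to\int\varphi\,d\mu_{\rm GM}. \tag{2.2}$$

*Proof of Theorem 2 from Theorem 1.* Take $A=\Gamma^{-1}\Lambda Y$ and $D=P_y$. With probability tending to one, $\|Y\|$ and $\|W\|$ are bounded [6], and $X$ and $Y$ have full rank by Lemma 1. Assumption 2 follows from the relationship in Section 1. Since $F_D$ is carried by $\{0,1\}$, every $E\in(1,2)$ is regular.

Condition on $Y$ and apply Lemma 1(ii) to the kernel and the range of $P_y$. This gives $c\le l_p\le l_1\le1-c$ with probability tending to one. Theorem 1(a) now gives absolute continuity. At $E=1+\sqrt x$ we have $F'(E)=2c_1\sqrt x f(x)$, so Theorem 1(c) gives (2.1).

Put $u_j=pF_S(l_j^2)$. Almost every $\theta\in(0,1)$ equals $F_S(x)$ for some $x$ with $f(x)>0$, and then $\sum_j\delta_{u_j-p\theta}\Rightarrow\mathrm{Sine}_1$. Let $s(\theta)$ be the length of the gap of $(u_j)$ containing $p\theta$, with $s(\theta)=\infty$ if there is none. For $\varphi\in C_c(0,\infty)$,

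$$\frac1p\sum_{j<p}\varphi(s_j)=\int_0^1\frac{\varphi(s(\theta))}{s(\theta)}\,d\theta .$$

Dominated convergence gives (2.2) for such $\varphi$. The limit is a probability measure on $(0,\infty)$, so the convergence is weak. ∎

**Conventions for the proof of Theorem 1.** By passing to subsequences and conditioning, we may assume that $A$ and $D$ are deterministic and bounded.

We compare the *given law* of Assumption 1 with other entry laws, which may depend on $n$. These belong to the class $\mathcal F$ of laws with mean zero, variance one and fourth moment below an arbitrary fixed constant. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$, uniformly over the laws considered. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and

$$P=P_x,\qquad Q=I-P,\qquad U=(XX')^{-1}X .$$

## 3. Local convergence of the Stieltjes transform

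Fix a regular $E$ and $\epsilon\in(0,1/10)$, and put $\eta_*=n^{-1+\epsilon}$. Define

$$L(z)=\begin{pmatrix}0&X&0\\X'&I&I\\0&I&D+1-z\end{pmatrix},\qquad \Xi=\begin{pmatrix}-U\\-Q\\I\end{pmatrix}.$$

Let $J_1,J_2,J_3$ be the projections onto the three blocks. If $X$ has full row rank, then

$$L(z)\Xi=\begin{pmatrix}0\\0\\H-z\end{pmatrix},\qquad 
L(z)^{-1}=\begin{pmatrix}-(XX')^{-1}&U&0\\U'&Q&0\\0&0&0\end{pmatrix}+\Xi(H-z)^{-1}\Xi'. \tag{3.1}$$

Lemma 1 gives $s_{\min}(X)\ge c$ w.o.p. On that event,

$$m_H(z)=\operatorname{tr}J_3L(z)^{-1},\qquad \|L(z)^{-1}\|\le C/|\Im z|\quad(0<|\Im z|\le1). \tag{3.2}$$

For $\Im z\ge0$ and $s>0$, put

$$G=G(z,s)=(L(z)-\mathrm is)^{-1},\qquad m_a=\operatorname{tr}J_aG,\qquad m=(m_1,m_2,m_3).$$

The inverse of any complex symmetric matrix with imaginary part at most $-s$ satisfies

$$\|G\|\le1/s,\qquad sG^*G\le\Im G,\qquad sGG^*\le \Im G. \tag{3.3}$$

A change of rank $r$ within this class changes each $m_a$ by at most $2r/(ns)$. So does the deletion of $r$ rows and the corresponding columns. We call this the *rank bound*.

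Let $L_A(z)$ be $L(z)$ with $W=0$. The self-consistent equation is expressed through

$$M(z,s,\sigma)=(L_A(z)-\mathrm is-\sigma_2J_1-\sigma_1J_2)^{-1},\qquad \Phi_a=\operatorname{tr}J_aM,$$

where $\sigma$ ranges over the convex set

$$\Omega_\kappa=\{\sigma\in\mathbb C^2:\Im\sigma_a\ge\kappa,\ |\sigma_a|\le1/\kappa,\ a=1,2\}.$$

By Lemma 3(i), $M$ is bounded there, and hence so are the first two derivatives of $\Phi_a$.

To compare entry laws $\nu_0$ and $\nu_1$, let $\mathbb E_\theta$ refer to the entry law $(1-\theta)\nu_0+\theta\nu_1$. For bounded $f$,

$$\frac{d}{d\theta}\mathbb E_\theta f(W)=\sum_{j,\mu}\mathbb E_\theta\int f(W)\big|_{W_{j\mu}=x/\sqrt n}\,(\nu_1-\nu_0)(dx). \tag{3.4}$$

**Step 1: a scale of order one.** Let $\delta<1$ be the constant of Lemma 2. Fix $s_0\le\delta/2$, and put $\bar m=\mathbb E\,m(E,s_0)$ under the given law.

The third derivative of $m(E,s_0)$ in any entry is $O(1/n)$. By (3.4), changing the law within $\mathcal F$ changes its expectation by $O(n^{-1/2})$. The rank bound and McDiarmid's inequality, applied to the rows of $W$, then give

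$$|m(E,s_0)-\bar m|\le n^{-1/4}\quad\text{w.o.p., for all laws in }\mathcal F. \tag{3.5}$$

Under the given law, let the columns of $\Psi$ be the orthonormal eigenvectors of $H$ with $|\lambda_j-E|<s_0$, and let $N_0$ be their number. On the event of Lemma 2, (3.1) gives $\|(L(E)-\mathrm is_0)\Xi\Psi\|\le Cs_0$. Hence, for $a=1,2$,

$$cN_0\le\|J_a\Xi\Psi\|_F^2\le Cs_0^2\|J_aG\|_F^2\le Cns_0\,\Im m_a(E,s_0).$$

Taking expectations, we obtain, with $c$ independent of $s_0$,

$$\liminf_n\Im\bar m_a\ge c\,F((E-s_0,E+s_0))/s_0,\qquad a=1,2. \tag{3.6}$$

If the right side is positive, apply Lemma 3 at $(E,s_0)$ to Rademacher entries. Together with (3.5), it gives

$$|\bar m_1|\,\Im\bar m_2\le1+o(1),\qquad |\bar m_2|\,\Im\bar m_1\le1+o(1). \tag{3.7}$$

In either case, $F((E-s_0,E+s_0))\le s_0/c$. The same argument, with the same $c$, works at every point within $\delta/2$ of $E$. This proves Theorem 1(a).

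From now on, assume $F'(E)>0$. By (3.6) and (3.7), there is $\kappa\in(0,1/3)$, independent of small $s_0$, such that $(\bar m_1,\bar m_2)\in\Omega_{3\kappa}$ for large $n$. Lemma 3 also gives $|\bar m_3|\le C(\kappa)$.

**Step 2: bounded entries.** Consider the laws in $\mathcal F$ supported in a fixed bounded interval, and put

$$\mathcal D=\{(z,s):|z-E|\le s_0,\ \Im z\ge0,\ \eta_*\le s\le s_0\}.$$

Join $(E,s_0)$ to $(z,s_0)$ by a segment, and then decrease the second coordinate to $s$. Along this path let $\Delta=|m-m(E,s_0)|$. As long as $\Delta\le\kappa$, Lemma 3(ii) applies and gives

$$m_a=\Phi_a(z,s,m_1,m_2)+o(1),\qquad a=1,2,3.$$

Expand these equations about the initial point. For small $s_0$, Lemma 4 bounds the inverse of the linear part of the first two equations. The third equation then controls $m_3$. Consequently

$$\Delta\le C(\Delta^2+s_0),$$

where $C$ does not depend on $s_0$. If $s_0$ is small, continuity forces $\Delta\le2Cs_0<\kappa$ along the whole path. Thus, for a constant $C_1$ independent of $s_0$,

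$$\sup_{\mathcal D}|m-\bar m|\le C_1s_0\quad\text{w.o.p.} \tag{3.8}$$

**Step 3: four moments.** Decrease $s_0$ so that $2C_1s_0\le\kappa$. Given $\nu_1\in\mathcal F$, let $\nu_0$ be the two-point law with the same first three moments. Its support is bounded uniformly in $\nu_1$. Fix $(z,s)\in\mathcal D$ and put

$$\pi(r)=\sup_{0\le\theta\le1}\mathbb P_\theta(|m-\bar m|>r).$$

Fix $C_1s_0\le r_0<r<r_1\le2C_1s_0$. Apply (3.4) to $f=\chi(m-\bar m)$, where $\chi$ is smooth with values in $[0,1]$, vanishes on the ball of radius $r$, and equals one outside the ball of radius $r_1$.

Suppose that $f$ is not constant as a function of $W_{j\mu}$. The rank bound then gives $r_0<|m-\bar m|\le2\kappa$ for every value of this entry. In particular, $\Im m_1,\Im m_2\ge\kappa$.

On the event of Lemma 5, it follows that $|G_{\alpha\beta}|\le C$ for $\alpha,\beta\in\{j,\mu\}$, uniformly in $W_{j\mu}$. Here $j$ is read as an index of the first block and $\mu$ as one of the second. By (3.3), $\|Ge_\alpha\|^2\le C/s$. Differentiating the inverse gives

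$$\Big|\frac{\partial^km_a}{\partial W_{j\mu}^k}\Big|\le\frac{C_k}{n}\max_\alpha\|Ge_\alpha\|^2\max_{\alpha,\beta}|G_{\alpha\beta}|^{k-1}. \tag{3.9}$$

Hence the fourth derivative of $f$ is $O(n^{-\epsilon})$.

The first three moments cancel in (3.4), and the $O(n^2)$ summands each carry a factor $n^{-2}$. Using (3.8) at $\theta=0$, we obtain

$$\pi(r_1)\le Cn^{-\epsilon}\pi(r_0)+O(n^{-k})\quad\text{for every }k.$$

Iterate this inequality over an arbitrarily long fixed sequence of radii, and then take a polynomial net of $\mathcal D$. We conclude that

$$\sup_{\mathcal D}|m-\bar m|\le2C_1s_0\quad\text{w.o.p., for all laws in }\mathcal F. \tag{3.10}$$

**Step 4: removal of $s$.** Let $|z-E|\le s_0$, $\eta=\Im z\ge n^{-1+2\epsilon}$ and $G=G(z,\eta_*)$. We have

$$L(z)^{-1}=G-\mathrm i\eta_*G^2-\eta_*^2\,GL(z)^{-1}G,\qquad \eta\|J_3G\|_F^2\le\Im\operatorname{Tr}G\le Cn.$$

By (3.2), $|m_H(z)-m_3(z,\eta_*)|\le C\eta_*/\eta=o(1)$. Thus $|m_H(z)-\bar m_3|\le3C_1s_0$ w.o.p., uniformly in these $z$.

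Under the given law, $m_H(z)\to m_F(z)$ in probability for fixed $z$. The oscillation of $m_F$ on the half-disc of radius $s_0$ is therefore at most $6C_1s_0$. Since $s_0$ is arbitrary, $m_F(E+\mathrm i0)$ exists, and its imaginary part is $\pi\rho$ by Fatou's theorem. For every $\delta_n\to0$ and every sequence of laws in $\mathcal F$, we have proved

$$\sup\big\{|m_H(z)-m_F(E+\mathrm i0)|:\ |z-E|\le\delta_n,\ \Im z\ge n^{-1+2\epsilon}\big\}\to0 \tag{3.11}$$

in probability. This contains Theorem 1(b).

## 4. Insertion of a Gaussian component

Take $\epsilon=1/400$ and $t=n^{-0.99}$. Let $\hat W$ be an independent matrix with i.i.d. $N(0,1/n)$ entries. Let $H_t$ be (1.2) with $W$ replaced by $\sqrt{1-t}\,W+\sqrt t\,\hat W$. For real $\varphi\in C_c^\infty(\mathbb R)$, put

$$f(H)=\exp\Big(\mathrm i\sum_j\varphi(n(\lambda_j-E))\Big).$$

We prove that

$$\mathbb Ef(H)-\mathbb Ef(H_t)\to0. \tag{4.1}$$

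Use (3.4) for these two entry laws, and fix $(j,\mu)$. Apply (3.10), Lemma 5, and Lemma 1(ii) with $\mathcal U=\mathbb Re_\mu$. They give an event of overwhelming probability, determined by the other entries, on which the following holds for every value of $W_{j\mu}$: $s_{\min}(X)\ge c$, and $G=G(E,\eta_*)$ satisfies

$$|G_{\alpha\beta}|\le C,\qquad\|Ge_\alpha\|^2\le C/\eta_*,\qquad\alpha,\beta\in\{j,\mu\}.$$

For nonreal $z$ with $|z-E|\le\eta_*$, the matrix $R=G^{-1}-L(z)$ has norm at most $2\eta_*$, and

$$L(z)^{-1}=G+L(z)^{-1}RG=G+GRG+GRL(z)^{-1}RG.$$

By (3.2),

$$\|L(z)^{-1}e_\alpha\|^2\le\frac{C\eta_*}{|\Im z|^2},\qquad |(L(z)^{-1})_{\alpha\beta}|\le\frac{C\eta_*}{|\Im z|}.$$

As in (3.9), for bounded $\zeta$ and $1\le k\le3$,

$$\Big|\frac{\partial^k}{\partial W_{j\mu}^k}m_H(E+\zeta/n)\Big|\le Cn^{k\epsilon}|\Im\zeta|^{-k-1}.$$

Choose a compactly supported extension $\tilde\varphi$ with $|\bar\partial\tilde\varphi(\zeta)|\le C|\Im\zeta|^4$. The Helffer–Sjöstrand formula reads

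$$\sum_j\varphi(n(\lambda_j-E))=\frac1\pi\int\bar\partial\tilde\varphi(\zeta)\,m_H(E+\zeta/n)\,d^2\zeta .$$

On our event, the third derivative of $f$ in $W_{j\mu}$ is therefore $O(n^{3\epsilon})$ on the whole real line.

Let $\xi$ have the given law, let $\hat\xi$ be an independent standard normal variable, and put $\xi_u=\sqrt{1-u}\,\xi+\sqrt u\,\hat\xi$. For a function $\chi$ with bounded third derivative and $u\le1/2$,

$$\Big|\frac d{du}\mathbb E\chi(\xi_u)\Big|=\frac{|\mathbb E[\chi''(\xi_u)-\xi_u\chi'(\xi_u)]|}{2(1-u)}\le C\sup|\chi'''|,$$

by Taylor expansion at zero. Each summand of (3.4) is thus $O(tn^{-3/2+3\epsilon})$. The exceptional event is negligible because $|f|=1$. The sum is $O(tn^{1/2+3\epsilon})=o(1)$, which proves (4.1).

It remains to prove Theorem 1(c) for $H_t$.

## 5. Reduction to a deformed GOE matrix

Put

$$\ell=n^{-0.2},\qquad \ell_1=n^{-0.45},\qquad X_0=A+\sqrt{1-t}\,W.$$

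Let $Q_0,U_0,H_0$ be the matrices associated with $X_0$. All estimates in this section hold with probability tending to one.

We have $\|X_0-X\|=O(t)$ and $\|H_t-H_0\|=O(\sqrt t)=o(\ell_1)$. Applying (3.11) to $H_t$ and using Stieltjes inversion gives

$$\#\{j:|\lambda_j(H_0)-E|\le y\}=(2\rho+o(1))\,ny\quad\text{uniformly for }\ell_1\le y\le\ell. \tag{5.1}$$

**Splitting the noise.** Condition on $X_0$. Let the columns of $\Psi$ be the orthonormal eigenvectors of $H_0$ with eigenvalues within $\delta/2$ of $E$, and put $\Pi=\Psi\Psi'$. By Lemma 2, $U_0\Psi$ and $Q_0\Psi$ have left inverses $(U_0\Psi)^+$ and $(Q_0\Psi)^+$ of bounded norm.

Near $X_0$, the map $X\mapsto P_x$ has bounded second derivative in operator norm. Its first derivative at $X_0$ is

$$\dot P[R]=U_0'RQ_0+Q_0R'U_0 .$$

Let $\mathcal N$ be the spectral subspace of $H_0$ for $[E-\ell,E+\ell]$. By (5.1), its dimension is $N=(2\rho+o(1))n\ell$. Let $Z_N$ be a GOE matrix on $\mathcal N$ with off-diagonal variance $1/N$. For a small constant $c_*>0$, put

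$$S=\sqrt{c_*tN/n}\;Z_N,\qquad R=\tfrac12\big((U_0\Psi)^+\big)'\,\Psi'S\Psi\,(Q_0\Psi)^+,$$

where $S$ is extended by zero on $\mathcal N^\perp$. Then

$$\Pi\dot P[R]\Pi=S,\qquad\|R\|\le C\|S\|\le C\sqrt{t\ell},\qquad\|R\|_F\le C\|S\|_F .$$

By the last bound, the covariance operator of the Gaussian vector $R$ is at most $(Cc_*t/n)I$. This is at most $(t/n)I$ when $c_*$ is small. We can therefore realize

$$\sqrt t\,\hat W=R+R_1,$$

with $R_1$ Gaussian and independent of $S$ given $X_0$. In particular, $\|R_1\|=O(\sqrt t)$.

Let $H_1$ be (1.2) with data matrix $X_0+R_1$. It is independent of $S$ given $X_0$, and Taylor expansion gives

$$H_t=H_1+\dot P[R]+O(t\sqrt\ell),\qquad\|H_1-H_0\|=O(\sqrt t). \tag{5.2}$$

**Removing the part outside the window.** The matrix $\mathcal E=\dot P[R]-S$ satisfies $\Pi\mathcal E\Pi=0$. Put $\Pi^\perp=I-\Pi$ and

$$K=(H_0-E)^{-1}\Pi^\perp\mathcal E\,(\Pi+\tfrac12\Pi^\perp),$$

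where the inverse is taken on the range of $\Pi^\perp$. Then $\|K\|=O(\sqrt{t\ell})$ and

$$\mathcal E=(H_0-E)K+K'(H_0-E).$$

With $\hat H=H_1+S-E$, equation (5.2) becomes

$$H_t-E=(I+K)'\hat H(I+K)+O(t\sqrt\ell).$$

Let $x_j$ and $\hat x_j$ be the eigenvalues of $H_t-E$ and $\hat H$ in increasing order. By Ostrowski's theorem [16], a congruence multiplies each ordered eigenvalue by a number between the extreme squared singular values of the transforming matrix. With Weyl's inequality, this gives

$$x_j=\hat x_j\big(1+O(\sqrt{t\ell})\big)+O(t\sqrt\ell). \tag{5.3}$$

Write $\hat H$ in blocks according to $\mathcal N\oplus\mathcal N^\perp$. Then $\|\hat H_{12}\|=O(\sqrt t)$, and $\hat H_{22}$ has no spectrum in $[-\ell/2,\ell/2]$. For $|x|\le\ell/4$, define

$$\Theta(x)=\hat H_{11}-\hat H_{12}(\hat H_{22}-x)^{-1}\hat H_{21}.$$

We have $\|\Theta(x)-\Theta(0)\|\le C|x|t/\ell^2$. Since $S$ enters only $\hat H_{11}$,

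$$\Theta(0)/\ell=V+\sqrt T\,Z_N,\qquad T=\frac{c_*tN}{n\ell^2}\asymp n^{-0.79}, \tag{5.4}$$

where $V$ is a function of $(X_0,R_1)$ alone.

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $\Theta(0)$, and let $j_0$ be the number of negative eigenvalues of $\hat H_{22}$. The inertia of $\hat H-x$ is the sum of the inertias of $\hat H_{22}-x$ and $\Theta(x)-x$. Hence, if $|\hat x_j|\le\ell/4$, then $\hat x_j$ is the $(j-j_0)$th eigenvalue of $\Theta(\hat x_j)$. For these $j$, (5.3) yields

$$|\mu_{j-j_0}-x_j|\le C\big(n^{-0.59}|x_j|+n^{-1.09}\big). \tag{5.5}$$

By (5.3) and the inertia identity at $x=\pm\ell/4$, all remaining $x_j$ and $\mu_j$ have modulus at least $\ell/5$.

**Applying Lemma 6.** Take $h=\ell_1/\ell=n^{-0.25}$ and $g=n^{-0.795}$. Since $N\asymp n^{0.8}$, the parameter conditions (6.2) hold.

Up to an error of norm $O(\sqrt t)=o(\ell_1)$, the matrix $\ell V$ is the restriction of $H_0-E$ to $\mathcal N$. Thus (5.1), summed over dyadic scales, gives condition (i) of Lemma 6.

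For condition (ii), let $|\Re\zeta|\le4\ell_1$ and $n^{-0.995}\le\Im\zeta\le\ell_1$. The right side of (5.5) is at most

$$Cn^{-0.59}|x_j-\zeta|+Cn^{-1.04}=o(|x_j-\zeta|).$$

The eigenvalues not covered by (5.5) contribute $O(n\ell_1/\ell^2)=o(n)$ to either sum below. Therefore (3.11) gives, uniformly in $\zeta$,

$$\frac\ell N\sum_j\Im\frac1{\mu_j-\zeta}=(1+o(1))\frac\ell N\sum_j\Im\frac1{x_j-\zeta}+o(1)=\frac\pi2+o(1).$$

This holds with probability tending to one. Hence condition (ii) holds conditionally on $(X_0,R_1)$, outside a set of vanishing probability.

Lemma 6 applied to (5.4) now shows that $\sum_j\delta_{N\mu_j/(2\ell)}\Rightarrow\mathrm{Sine}_1$. Since $N/(2\ell)=(1+o(1))n\rho$, equation (5.5) gives $\sum_j\delta_{n\rho x_j}\Rightarrow\mathrm{Sine}_1$. Together with (4.1), this proves Theorem 1(c). ∎

## 6. Some Lemmas

**Lemma 1.** *Fix $\gamma>0$. Let $\mathcal U\subset\mathbb R^n$ be a deterministic subspace, and let the entry law belong to $\mathcal F$. There is $c>0$, independent of $\mathcal U$, such that the following hold w.o.p.*

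*(i) If $\dim\mathcal U\le(c_1-\gamma)n$, then $\|Xv\|\ge c\|v\|$ for all $v\in\mathcal U$.*

*(ii) If $\dim\mathcal U\le(1-c_1-\gamma)n$, then $\operatorname{dist}(X'u,\mathcal U)\ge c\|u\|$ for all $u\in\mathbb R^p$.*

*Proof.* We use two published results.

- **Tikhomirov [23].** Let an $N_1\times N_2$ matrix, with $N_1\ge bN_2$ and $b>1$, have i.i.d. entries satisfying $\sup_x\mathbb P(|\xi-x|\le1)\le1-\beta$. Add any deterministic matrix. For large $N_1$, the smallest singular value of the sum exceeds $c\sqrt{N_1}$ with probability at least $1-e^{-cN_1}$, where $c=c(b,\beta)>0$.
- **Avron and Boutsidis [4].** If a $d\times n$ matrix has orthonormal rows and $d<k\le n$, then some $k$ of its columns form a matrix whose $d$th singular value is at least $(1-\sqrt{d/k})/(1+\sqrt{n/k})$.

By the Paley–Zygmund inequality, the first result applies uniformly on $\mathcal F$ after a fixed rescaling.

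Apply the second with $d=\dim\mathcal U$ and $k=d+\lceil\gamma n/2\rceil$. It gives a set $\mathcal I$ of $k$ coordinates and a bounded matrix $K$ such that $v_{\mathcal I^c}=Kv_{\mathcal I}$ for all $v\in\mathcal U$.

For (i), write $Xv=(X_{\mathcal I}+X_{\mathcal I^c}K)v_{\mathcal I}$, condition on $X_{\mathcal I^c}$, and apply [23].

For (ii), the bounded map $v\mapsto v_{\mathcal I^c}-Kv_{\mathcal I}$ vanishes on $\mathcal U$. Therefore

$$C\operatorname{dist}(X'u,\mathcal U)\ge\|(X_{\mathcal I^c}'-KX_{\mathcal I}')u\|.$$

Condition on $X_{\mathcal I}$ and apply [23] again. ∎

**Lemma 2.** *Let $E$ be regular. There are $\delta,c>0$ such that, under the given law and with probability tending to one, $c\le s_{\min}(X)\le\|X\|\le1/c$, and every unit vector $\psi$ with $\|(H-E)\psi\|\le\delta$ satisfies $\|U\psi\|\ge c$ and $\|Q\psi\|\ge c$.*

*Proof.* The bounds on $X$ follow from Lemma 1(ii) and the fourth-moment bound on $\|W\|$ [6].

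Let $\mathcal U_1$ and $\mathcal U_2$ be the spectral subspaces of $D$ for the closed $\delta_1$-neighbourhoods of $E$ and $E-1$. By regularity, Lemma 1(i) applies to $\mathcal U_1$ and Lemma 1(ii) to $\mathcal U_2$ when $\delta_1$ is small. Take $\delta$ much smaller than $\delta_1$.

If $\|P\psi\|\le\delta$, then $\|(D-E)\psi\|\le2\delta$, so $\operatorname{dist}(\psi,\mathcal U_1)\le2\delta/\delta_1$. But $\|X\psi\|=\|XP\psi\|\le C\delta$, contradicting Lemma 1(i). Since $P\psi=X'U\psi$, we obtain $\|U\psi\|\ge\delta/C$.

If $\|Q\psi\|\le\delta$, then $\|(D+1-E)\psi\|\le2\delta$. Thus $X'U\psi$ lies within $\delta+2\delta/\delta_1$ of $\mathcal U_2$, while $\|U\psi\|\ge(1-\delta)/C$. This contradicts Lemma 1(ii). ∎

**Lemma 3.** *Fix $\kappa,b>0$, and let $|z-E|\le1$, $\Im z\ge0$ and $0<s\le1$.*

*(i) For $\sigma\in\Omega_\kappa$, we have $\|M\|\le C(\kappa)$, $|\Phi_1|\le1/\Im\sigma_2$ and $|\Phi_2|\le1/\Im\sigma_1$.*

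*(ii) Let the entry law belong to $\mathcal F$ and be supported in $[-b,b]$. The following holds w.o.p., simultaneously for all such $(z,s)$ with $s\ge\eta_*$. If $(m_1,m_2)(z,s)\in\Omega_\kappa$ and $\Im\operatorname{tr}G(z,u)\le b$ for all $u\ge s$, then*

$$|m_a-\Phi_a(z,s,m_1,m_2)|\le n^{-\epsilon/4},\qquad a=1,2,3.$$

*Proof.* (i) Suppose that $M^{-1}v=f$. The imaginary part of $v^*f$ gives

$$\kappa(\|v_1\|^2+\|v_2\|^2)\le\|v\|\|f\|.$$

The second block row gives $\|v_3\|\le\|f\|+C\|v_1\|+C\|v_2\|$. Hence $\|v\|\le C\|f\|$. The other bounds follow from $\Im M_{11}\ge\Im\sigma_2\,M_{11}^*M_{11}$ and $\Im M_{22}\ge\Im\sigma_1\,M_{22}^*M_{22}$.

(ii) All quantities are Lipschitz in $(z,s,\sigma)$ with constants polynomial in $n$. By a net argument, we may fix deterministic $(z,s,\sigma)$ and work on the event where the hypotheses hold, with relaxed constants, and $|\sigma-(m_1,m_2)|\le1/n$.

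Put $\mathcal W=L-L_A$ and $\Sigma=\sigma_2J_1+\sigma_1J_2$. Then $M-G=M(\mathcal W+\Sigma)G$, so

$$\Phi_a-m_a=\frac1n\sum_\alpha r_\alpha,\qquad r_\alpha=e_\alpha'(\mathcal W+\Sigma)Gv_\alpha,\qquad v_\alpha=J_aMe_\alpha .$$

Here $\alpha$ runs over the first two blocks. Fix $\alpha$, drop it from $e_\alpha,v_\alpha,r_\alpha$, and put

$$w=\mathcal We,\qquad \tau=\Sigma_{\alpha\alpha},\qquad y=e'Gv,\qquad \tilde G=(G^{-1}-ew'-we'-\tau ee')^{-1}.$$

The matrix $\tilde G$ is independent of $w$ and satisfies (3.3). Also $|\tilde G_{\alpha\alpha}|\le1/\Im\tau$, so $\|\tilde Ge\|^2\le C/s$. The rank bound gives $\|\tilde G\|_F^2\le Cn/s$.

Put $\vartheta=(ns)^{-1/2}\log^2n$. The Hoeffding and Hanson–Wright inequalities and the rank bound give, w.o.p.,

$$|w'\tilde Ge|+|w'\tilde Gw-\tau|\le C\vartheta,\qquad|w'\tilde Gv|\le\frac{\log n}{\sqrt n}\|\tilde Gv\|. \tag{6.1}$$

In particular, $\|\tilde Gw\|^2\le C/s$ by (3.3). The resolvent identity reads

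$$\tilde Gv=Gv+r\,\tilde Ge+y\,\tilde Gw .$$

Multiplying by $w'$ and using $w'Gv=r-\tau y$, we find

$$r\,(1+w'\tilde Ge)=w'\tilde Gv-y\,(w'\tilde Gw-\tau).$$

The last two identities and (6.1) imply

$$|r|\le Cn^{-1/2}(\log n)\|Gv\|+C\vartheta(|r|+|y|).$$

Absorb the term containing $|r|$ and sum over $\alpha$. Since $\sum_\alpha\|Gv_\alpha\|^2\le C\|G\|_F^2\le Cn/s$ and $\sum_\alpha|e_\alpha'Gv_\alpha|\le C\|G\|_1$, we get

$$|\Phi_a-m_a|\le C\vartheta\,(1+\|G\|_1/n).$$

For $u\ge s$, the number of singular values of $L(z)-\mathrm is$ not exceeding $u$ is at most $4u^2\|G(z,u)\|_F^2\le Cnu$. None is smaller than $s$. Hence $\|G\|_1\le Cn\log n$, which completes the proof. ∎

**Lemma 4.** *Let $E$ be regular with $0<F'(E)<\infty$, and fix $\kappa>0$. There is $\varepsilon_0>0$ with the following property for all large $n$. If $0<s\le\varepsilon_0$, $\sigma\in\Omega_\kappa$ and $|\Phi_a(E,s,\sigma)-\sigma_a|\le\varepsilon_0$ for $a=1,2$, then*

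$$\big|\det\big(I-\partial(\Phi_1,\Phi_2)/\partial\sigma\big)\big|\ge\varepsilon_0 .$$

*Proof.* Put $\alpha_{ab}=\operatorname{tr}M_{ab}M_{ba}$ and $\beta_{ab}=\|M_{ab}\|_F^2/n$, so that $|\alpha_{ab}|\le\beta_{ab}$. The determinant equals $(1-\alpha_{12})^2-\alpha_{11}\alpha_{22}$.

If the claim fails, there is a sequence $n\to\infty$ along which $s$, $\Phi_a-\sigma_a$ and the determinant tend to zero. Pass to limits of $\sigma,\alpha_{ab},\beta_{ab}$, keeping the same notation. The limits $\beta_{11},\beta_{22}$ are positive because $|\Phi_a|^2\le\beta_{aa}$.

The inequality $\Im M\ge M^*(\Im\sigma_2J_1+\Im\sigma_1J_2)M$ gives

$$(1-\beta_{12})\Im\sigma_1\ge\beta_{11}\Im\sigma_2,\qquad(1-\beta_{12})\Im\sigma_2\ge\beta_{22}\Im\sigma_1.$$

Therefore

$$1-\beta_{12}\le|1-\alpha_{12}|=|\alpha_{11}\alpha_{22}|^{1/2}\le(\beta_{11}\beta_{22})^{1/2}\le1-\beta_{12}.$$

Equality holds throughout. Thus $\alpha_{12}=\beta_{12}$, $\alpha_{11}=e^{2\mathrm i\phi}\beta_{11}$ and $\alpha_{22}=e^{-2\mathrm i\phi}\beta_{22}$ for some real $\phi$. The complex symmetric matrix

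$$\tilde M=\begin{pmatrix}e^{-\mathrm i\phi}M_{11}&M_{12}\\M_{21}&e^{\mathrm i\phi}M_{22}\end{pmatrix}$$

consequently satisfies $2\|\Im\tilde M\|_F^2=\|\tilde M\|_F^2-\Re\operatorname{Tr}\tilde M^2=o(n)$. By Schur's formula,

$$\tilde M^{-1}=\begin{pmatrix}-e^{\mathrm i\phi}(\sigma_2+\mathrm is)&A\\A'&e^{-\mathrm i\phi}\big[1-\mathrm is-\sigma_1-(D+1-E-\mathrm is)^{-1}\big]\end{pmatrix}.$$

Fix $\gamma>0$ and put $\Pi=I_p\oplus\mathbf 1\{|D+1-E|>\gamma\}$. The matrix $\tilde M^{-1}\Pi$ is bounded, and $\Im(\tilde M^{-1})=-(\tilde M^{-1})^*(\Im\tilde M)\tilde M^{-1}$. Hence

$$\|\Pi\,\Im(\tilde M^{-1})\,\Pi\|_F^2=o(n).$$

The first block gives $\Im(e^{\mathrm i\phi}\sigma_2)=0$, so $\sin\phi\ne0$. The second shows that $(\sin\phi)/(x+1-E)$ is $F_D$-almost everywhere constant on $\{|x+1-E|>\gamma\}$. Since $\gamma$ is arbitrary, $F_D$ is carried by $\{E-1,E-1+b\}$ for some $b\ne0$.

We exclude this possibility. With $\Pi_1=\mathbf 1\{|D+1-E|>|b|/2\}$, we would have

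$$\|H-E-(b\Pi_1-Q)\|_F^2=o(n).$$

By regularity, Lemma 1(ii) applies to $\ker\Pi_1$. It gives $\|\Pi_1v\|\ge c\|v\|$ on the range of $P$, with probability tending to one.

Decompose $\mathbb R^n$ into irreducible invariant subspaces of $P$ and $\Pi_1$, each of dimension one or two. On a two-dimensional subspace,

$$\det(b\Pi_1-Q)=-b\|\Pi_1v\|^2,$$

where $v$ is its unit vector in the range of $P$. Both eigenvalues are therefore bounded away from zero. The one-dimensional subspaces contribute only the values $0,-1,b,b-1$. So $F$ gives no mass to a punctured neighbourhood of $E$, contradicting $0<F'(E)<\infty$. ∎

**Lemma 5.** *Fix $\kappa>0$, $\Im z\ge0$, $s\ge\eta_*$ and an entry $W_{j\mu}$, and let the entry law belong to $\mathcal F$. There is an event of overwhelming probability, determined by the other entries,  on which the following holds. If $\Im m_1,\Im m_2\ge\kappa$ for one value of $W_{j\mu}$, then $|G_{\alpha\beta}|\le C$ for $\alpha,\beta\in\{j,\mu\}$ and all values of $W_{j\mu}$.*

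*Proof.* Let $G^\circ$ be the inverse of $L(z)-\mathrm is$ with rows and columns $j,\mu$ deleted. Let $v_j,v_\mu$ be the deleted columns, without their entries $j,\mu$. These vectors are real and independent of each other and of $G^\circ$. None of the three involves $W_{j\mu}$.

Put $R=(\Im G^\circ)^{1/2}$, so that $\|R\|^2\le1/s$. By Schur's formula, it suffices to prove

$$\inf_{\theta_1^2+\theta_2^2=1}\|R(\theta_1v_j+\theta_2v_\mu)\|\ge c .$$

By the rank bound, we may condition on a value of $G^\circ$ for which $\sum_\alpha\|Re_\alpha\|^2\ge\kappa n/2$ over each of the first two blocks.

Fix $(\theta_1,\theta_2)$ with $\theta_1^2\ge1/2$; the other case is symmetric. For an entry variable $\xi$, choose $b$, uniformly on $\mathcal F$, so that

$$\mathbb P(|\xi|\le b)\ge1/2,\qquad\operatorname{Var}(\xi\mid|\xi|\le b)\ge1/2.$$

Let $\mathcal I=\{\alpha\ne\mu:\sqrt n|W_{j\alpha}|\le b\}$. Each $\|Re_\alpha\|^2$ is at most $1/s$. Chernoff's bound therefore gives $\sum_{\alpha\in\mathcal I}\|Re_\alpha\|^2\ge\kappa n/8$ with probability at least $1-e^{-cns}$.

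Condition on $\mathcal I$ and on all entries except $(W_{j\alpha})_{\alpha\in\mathcal I}$. Then $\|R(\theta_1v_j+\theta_2v_\mu)\|$ is a convex, $(ns)^{-1/2}$-Lipschitz function of independent variables in $[-b,b]$. Its second moment is at least $\kappa/32$. By Talagrand's inequality, it exceeds a constant $c>0$ with probability at least $1-Ce^{-cns}$.

For each $k$, Markov's inequality bounds $\|v_j\|+\|v_\mu\|$ by a power of $n$ with probability at least $1-n^{-k}$. A polynomial net of the circle completes the proof. ∎

The last lemma rests on the following result. For an $N\times N$ matrix $V$, write $m_V(z)=N^{-1}\operatorname{Tr}(V-z)^{-1}$. Suppose that, for a fixed $\gamma>0$,

$$N^{-1+\gamma}\le g,\qquad N^\gamma g\le T\le N^{-\gamma}h^2,\qquad h\le N^{-\gamma}. \tag{6.2}$$

**Theorem (Landon, Sosoe and Yau [20, Theorem 2.2]).** *Let $V$ be deterministic, real symmetric and bounded, with $c\le\Im m_V(z)\le C$ for $|\Re z|\le h$ and $g\le\Im z\le10$. Let $\rho_T$ be the density associated with the Stieltjes transform solving $\mathfrak m(z)=m_V(z+T\mathfrak m(z))$. Then the correlation functions of $V+\sqrt TZ_N$ at zero, rescaled by $N\rho_T(0)$, converge to those of $\mathrm{Sine}_1$ against smooth compactly supported test functions.*

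These correlation functions determine $\mathrm{Sine}_1$, so the point processes also converge in distribution.

**Lemma 6.** *Assume (6.2), and let $V$ be deterministic, real symmetric and bounded. Put $V_\tau=V+\sqrt\tau Z_N$. Suppose that:*

*(i) $c\le\Im m_V(z)\le C$ for $|\Re z|\le h$ and $h/2\le\Im z\le10$;*

*(ii) for some $\varepsilon_N\to0$, with probability at least $1/2$, $|\Im m_{V_T}(z)-\pi/2|\le\varepsilon_N$ throughout $|\Re z|\le4h$, $g\le\Im z\le h$.*

*Then $\sum_j\delta_{N\lambda_j(V_T)/2}\Rightarrow\mathrm{Sine}_1$.*

*Proof.* We may assume $V=\operatorname{diag}(v_j)$. For $\tau\in\{T/2,T\}$, put $m_\tau=m_{V_\tau}$ and $\omega_\tau(z)=z+\tau m_\tau(z)$.

Schur's formula and Gaussian quadratic-form bounds give the following w.o.p., uniformly over bounded $z$ with $\Im z\ge g$ and $1\le\Im m_\tau(z)\le2$:

$$\frac1{[(V_\tau-z)^{-1}]_{jj}}=v_j-\omega_\tau+O\Big(\log^2N\Big[\sqrt{\frac\tau N}+\frac\tau{\sqrt{Ng}}\Big]\Big)=v_j-\omega_\tau+o(\tau).$$

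We have $\Im\omega_\tau\ge\tau$ and $N^{-1}\sum_j|v_j-\omega_\tau|^{-2}=\Im m_V(\omega_\tau)/\Im\omega_\tau$. Inverting and summing therefore gives $|m_\tau-m_V(\omega_\tau)|\le o(1)\Im m_V(\omega_\tau)$. Consequently, by Cauchy–Schwarz,

$$m_\tau(z)=m_V(\omega_\tau(z))+o(1),\qquad|\omega_\tau(z)-z|\le C\sqrt T=o(h). \tag{6.3}$$

First take $\tau=T$ and an outcome for which both (ii) and (6.3) hold. The map $\omega_T$ moves real parts by $o(h)$ and increases imaginary parts by at most $2T$. By the winding number of its boundary values, the image of the rectangle in (ii) contains $\{|\Re\omega|\le3h,\ 3T\le\Im\omega\le h\}$. Hence $\Im m_V=\pi/2+o(1)$ on this set. This conclusion is deterministic.

For any sequence $|x_N|\le2h$, the positive harmonic functions $\zeta\mapsto\Im m_V(x_N+T\zeta)$ thus converge to $\pi/2$ on $\{\Im\zeta>3\}$. By Harnack's inequality and the identity theorem, they converge locally uniformly on the whole upper half-plane. Therefore

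$$\Im m_V(\omega)=\pi/2+o(1)\quad\text{uniformly for }|\Re\omega|\le2h,\ T/2\le\Im\omega\le h. \tag{6.4}$$

Now take $\tau=T/2$ and $|\Re z|\le h$. Since $\|V_\tau-V\|=o(h)$ w.o.p., we have $\Im m_\tau=(1+o(1))\Im m_V$ for $\Im z\ge h/2$. Decrease $\Im z$ from $h/2$ to $g$. As long as $\Im m_\tau\in[1,2]$, equations (6.3) and (6.4) improve this to $\Im m_\tau=\pi/2+o(1)$. By continuity, the improved estimate holds down to $\Im z=g$. Together with (i), this shows that $V_{T/2}$ satisfies the hypothesis of [20] w.o.p.

Finally, $V_T$ has the law of $V_{T/2}+\sqrt{T/2}\,\tilde Z_N$, where $\tilde Z_N$ is an independent GOE matrix. Condition on $V_{T/2}$, and let $\mathfrak m$ solve

$$\mathfrak m(z)=m_{T/2}\big(z+T\mathfrak m(z)/2\big).$$

Cauchy–Schwarz gives $|\mathfrak m|\le(T/2)^{-1/2}$. Follow $z=\mathrm iy$ from $y=h/4$ down to zero. Initially, and as long as $\Im\mathfrak m\ge1$, the argument of $m_{T/2}$ lies in the region just controlled. Thus $\Im\mathfrak m(\mathrm i0)=\pi/2+o(1)$, and the corresponding density at zero tends to $1/2$. The theorem of [20], applied with time $T/2$, gives the claim. ∎
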